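# Henig proper efficiency in real linear spaces: the continuum hypothesis and the limits of algebraic criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the Henig proper solutions of a vector optimization problem in a real linear space can be recognized without solidness assumptions. We give an explicit convex problem, in a nonseparable space $\ell^1$ ordered by its natural cone, whose efficient solutions are all Benson proper. If the continuum hypothesis holds, they are all Henig proper; if it fails, none is. The existence of Henig solutions is therefore independent of ZFC. This independence persists for a solid ordering cone and for every improvement set contained in the cone. We then study criteria that inspect subspaces, as the vector closure does. For an uncountable cardinal $\theta$, the subspaces of dimension less than $\theta$ decide Henig properness, or linear scalarization, for all problems if and only if $\theta$ is $\omega_1$-strongly compact. We also find the exact condition in each fixed dimension not below the continuum, and the exact condition for scalarization with solid cones or with continuous functionals.

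**Key words.** Vector optimization, improvement set, proper efficiency, linear scalarization, Lagrange multipliers, vector closure, continuum hypothesis, strongly compact cardinal.

**Mathematics subject classification.** Primary: 90C29, 90C48; Secondary: 03E35, 03E55, 46A40.

## 1 Introduction

Adán and Novo [1, 2] developed vector optimization in linear spaces that carry no topology, with the core in place of the interior and the vector closure in place of the closure. Gutiérrez, Huerga, Jiménez and Novo [10] combined these tools with the improvement sets of Chicco et al. [5], and defined approximate proper solutions in the senses of Benson and Henig. The Benson condition is checked on the data of the problem. The Henig condition asks for a dilating cone, and in convex problems it amounts to a strictly positive scalarizing functional. A main purpose of the theory is to pass from the first condition to the second.

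The known results of this kind need additional assumptions. In [10, Theorem 5.4], the dual of the ordering cone is solid and a cone generated by the image is relatively solid. For relatively solid convex sets, the vector closure is a topological closure [19, Theorem 3.7]. In normed spaces, convex problems are covered when the ordering cone has a weakly compact base [9, Theorem 3.9]. In mathematical finance the same passage is called the Kreps–Yan theorem. It holds in weakly Lindelöf Banach spaces with a strictly positive functional, and in Banach ideal spaces over $\sigma$-finite measures (see [22]). It fails in $\mathbb R^{\mathbb N}$ [10, Example 5.16] and in $\ell^1(\mathbb R_+)$ [15, Example 2.1].

These counterexamples show that one particular condition is too weak. They leave open whether a finer algebraic condition, such as an iterated vector closure, characterizes the Henig solutions with no solidness at all. We find two obstructions to such a characterization, and we measure the second one exactly.

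The paper is organized as follows. Section 2 fixes the framework. In Section 3 we observe that, for convex problems, the vector closure tests scalarization on finite dimensional subspaces, and its transfinite iteration tests it on subspaces of countable dimension. Section 4 gives the first obstruction: for one explicit convex problem, the equality of the Benson and Henig solution sets is equivalent to the continuum hypothesis (Theorem 4.5). This holds for the algebraic notions and for the usual topological ones. Section 5 gives the second obstruction: for uncountable $\theta$, the subspaces of dimension less than $\theta$ suffice for all problems exactly when $\theta$ is $\omega_1$-strongly compact (Theorem 5.2 and Corollary 5.3). For scalarization with solid cones or continuous functionals, the exact condition is weaker, and the continuum can satisfy it (Theorem 5.4 and Corollary 5.5). Section 6 contains the conclusions.

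The set-theoretic tools are classical. Section 4 rests on the characterization of the cardinals $\aleph_n$ by Sierpiński and Kuratowski [17], which also underlies the independence result of [4] in learning theory. Section 5 has antecedents for abelian groups [6] and for products of Lindelöf spaces [3]. To our knowledge, the equivalences proved here for proper efficiency and scalarization are new.

## 2 Notations and preliminaries

We work in ZFC, and independence statements presuppose its consistency. We write $\mathfrak c=2^{\aleph_0}$ and $\mathbb N=\{1,2,\dots\}$. The continuum hypothesis (CH) is the statement $\mathfrak c=\aleph_1$. Dimension always means algebraic dimension.

Let $Y$ be a real linear space with algebraic dual $Y'$. For $A\subset Y$, we denote the convex hull by $\operatorname{co}A$, and we put $\operatorname{cone}A=\{ta:t\ge0,\ a\in A\}$ and $A^+=\{\lambda\in Y':\lambda\ge0\text{ on }A\}$. The core and the vector closure of $A$ are
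$$\operatorname{cor}A=\{a\in A:\ \forall v\in Y\ \exists t_0>0\ \forall t\in[0,t_0],\ a+tv\in A\},$$
$$\operatorname{vcl}A=\{y\in Y:\ \exists v\in Y\ \exists t_n\downarrow0,\ t_n>0,\ y+t_nv\in A\ \ \forall n\}.$$
The set $A$ is solid if $\operatorname{cor}A\ne\emptyset$, algebraically open if $\operatorname{cor}A=A$, and vectorially closed if $\operatorname{vcl}A=A$.

The core of a convex set is convex and algebraically open, and the vector closure of a convex cone is a convex cone. For convex sets in finite dimension, these operations are the interior and the closure. We use the basic separation theorem [13, Theorem 3.14] in the following form.

**Lemma 2.1.** *Let $U$ be a nonempty, convex and algebraically open set, and let $G$ be a convex cone with $U\cap(-G)=\emptyset$. Then some $\lambda\in G^+$ is positive on $U$.*

Throughout, $K\ne\{0\}$ is a pointed, vectorially closed convex cone in $Y$. We put $K_0=K\setminus\{0\}$ and denote by $K^{+s}$ the set of linear functionals that are positive on $K_0$. The set $E\subset Y$ is an improvement set, that is, $E\neq\emptyset$, $0\notin E$ and $E+K=E$. For an arbitrary mapping $f:S\to Y$ we consider the problem
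$$\operatorname{Min}\{f(x):x\in S\}.\tag{2.1}$$
For $x_0\in S$, let
$$C(x_0)=\operatorname{cone}(f(S)+E-f(x_0)).$$
This cone contains $E$. It is convex whenever $f(S)+K$ and $E$ are convex.

**Definition 2.2.** A point $x_0\in S$ is

(i) Benson $E$-proper, written $x_0\in\operatorname{Be}(f,S;E)$, if $\operatorname{vcl}C(x_0)\cap(-K_0)=\emptyset$;

(ii) Henig $E$-proper, written $x_0\in\operatorname{He}(f,S;E)$, if there is a convex cone $K'\ne Y$ with $K_0\subset\operatorname{cor}K'$ and $C(x_0)\cap(-\operatorname{cor}K')=\emptyset$;

(iii) scalarizable, written $x_0\in\operatorname{Sc}(f,S;E)$, if $K^{+s}\cap C(x_0)^+\ne\emptyset$.

Parts (i) and (ii) are [10, Definitions 3.3 and 3.4]. The restrictions placed there on $E$ follow from $E\subset C(x_0)$. Part (iii) says that some $\lambda\in K^{+s}$ satisfies
$$\lambda(f(x_0))\le\lambda(f(x))+\inf_{e\in E}\lambda(e),\qquad\forall x\in S.$$
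We always have $\operatorname{Sc}\subset\operatorname{He}\subset\operatorname{Be}$ [10, Corollary 5.10(i)]. The choice $E=K_0$ gives the exact notions. In that case Benson solutions belong to the set $\operatorname{Op}(f,S)$ of efficient solutions, defined by $(f(S)-f(x_0))\cap(-K_0)=\emptyset$.

**Definition 2.3.** Let $L$ be a linear subspace of $Y$. A point $x_0\in S$ is

(i) *Henig proper on $L$* if there is a convex set $U\subset L$, algebraically open in $L$, with $K_0\cap L\subset U$ and $U\cap(-C(x_0))=\emptyset$;

(ii) *scalarizable on $L$* if some $\lambda\in L'$ is positive on $K_0\cap L$ and nonnegative on $C(x_0)\cap L$.

Both properties pass to smaller subspaces.

**Lemma 2.4.** *(i) The point $x_0$ is Henig proper on $Y$ if and only if $x_0\in\operatorname{He}(f,S;E)$.*

*(ii) If $x_0$ is scalarizable on $L$, then it is Henig proper on $L$. The converse holds if $C(x_0)$ is convex.*

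*Proof.* (i) Given $K'$, take $U=\operatorname{cor}K'$. Conversely, given $U$, take $K'=\operatorname{cone}U$. Since $U$ is convex and $0\notin U$, we have $K'\ne Y$, and so $0\notin\operatorname{cor}K'$. Moreover, $K_0\subset U\subset\operatorname{cor}K'$ and $K'\cap(-C(x_0))=\{0\}$.

(ii) Take $U=\{y\in L:\lambda(y)>0\}$. For the converse, apply Lemma 2.1 in $L$, or take $\lambda=0$ if $K_0\cap L=\emptyset$. ∎

## 3 Proper optimality on subspaces of small dimension

The vector closure is not idempotent. Let $\operatorname{vcl}^\infty A$ be the smallest vectorially closed set containing $A$. It is obtained by iterating $\operatorname{vcl}$ transfinitely, so it is a convex cone whenever $A$ is.

The next result explains why we study subspaces. Its proof is a standard finite dimensional argument; compare [16] for the special role of countable dimension.

**Theorem 3.1.** *Suppose that $C=C(x_0)$ is convex.*

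*(i) We have $x_0\in\operatorname{Be}(f,S;E)$ if and only if $x_0$ is scalarizable on every finite dimensional subspace.*

*(ii) We have $\operatorname{vcl}^\infty C\cap(-K_0)=\emptyset$ if and only if $x_0$ is scalarizable on every subspace of at most countable dimension.*

*Proof.* Let $P$ be a closed convex cone in a finite dimensional space. Every $\lambda$ in the relative interior $\operatorname{ri}P^+$ is positive on $P\setminus(-P)$. Indeed, if $y\in P$ and $\lambda(y)=0$, then all of $P^+$ vanishes at $y$, and so $-y\in P$.

Fix $e\in E$. For $k\in K$ and $t>0$ we have $k+te=t(e+k/t)\in C$.

(i) Let $x_0$ be Benson $E$-proper and let $F$ be a finite dimensional subspace, which we may assume to contain $e$. The closure $P$ of $C\cap F$ satisfies $K\cap F\subset P\subset\operatorname{vcl}C$. Hence $K_0\cap F\subset P\setminus(-P)$, and any $\lambda\in\operatorname{ri}P^+$ works.

Conversely, if $k\in K_0$ and $-k+t_nv\in C$ with $t_n\downarrow0$, then $x_0$ is not scalarizable on $\operatorname{span}\{k,v\}$.

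(ii) Put $D=\operatorname{vcl}^\infty C$, so that $K\subset D$, and assume that $D\cap(-K_0)=\emptyset$. Write a subspace of at most countable dimension as an increasing union of finite dimensional subspaces $F_n$. The convex cones $P_n=D\cap F_n$ are closed. If $r:F_{n+1}'\to F_n'$ is the restriction map, then $P_n^+$ is the closure of $r(P_{n+1}^+)$. Therefore
$$\operatorname{ri}P_n^+=r(\operatorname{ri}P_{n+1}^+)$$
(see [21, Corollary 16.3.2 and Theorems 6.3 and 6.6]). So we can choose functionals $\lambda_n\in\operatorname{ri}P_n^+$, each extending the previous one. Their union is the required functional.

Conversely, the union of the sets $\operatorname{vcl}^\infty(C\cap L)$, over all subspaces $L$ of at most countable dimension, is vectorially closed and contains $C$. So if $k\in K_0$ and $-k\in D$, then $-k\in\operatorname{vcl}^\infty(C\cap L)$ for one such $L$. Every $\lambda\in L'$ that is nonnegative on $C\cap L$ then satisfies $\lambda(k)\le0$. ∎

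## 4 Linear scalarization and the continuum hypothesis

Let $\mathcal A$ be a family of nonempty finite subsets of a set $V$. Let $S$ be the set of finitely supported functions $x:V\to\mathbb R_+$, let $Y=\mathbb R\times\ell^1(\mathcal A)$, and define
$$f(x)=\Big(\sum_{v\in V}x_v,\ \big(-\min_{v\in a}x_v\big)_{a\in\mathcal A}\Big).\tag{4.1}$$
One may regard $V$ as a set of inputs, and each $a\in\mathcal A$ as a product whose output is limited by its scarcest input. The total input is minimized and every output is maximized. Each vector $f(x)$ has finite support.

We write $y=(y_0,(y_a))$ for the elements of $Y$. Let $Y_+$ be the natural cone, and let
$$Q=\Big\{y\in Y:\ y_0\ge\sum_a y_a^-\Big\},$$
where $t^\pm=\max\{\pm t,0\}$. The cone $Q$ is closed, convex, pointed and solid, and it contains $Y_+$. For problem (4.1) we always assume that
$$Y_+\subset K\subset Q,\qquad E\subset K.\tag{4.2}$$
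This allows $E=K_0$, and also $E=q+K$ for any $q\in K_0$. The mapping $f$ is positively homogeneous and $K$-convex.

A *selector* of $\mathcal B\subset\mathcal A$ is a map $\sigma:\mathcal B\to V$ with $\sigma(a)\in a$ for all $a\in\mathcal B$. It is *countable-to-one* if all its fibres are at most countable. For a bounded family $w=(w_a)$, define the continuous functional
$$\lambda_w(y)=y_0+\sum_aw_ay_a.$$

**Lemma 4.1.** *Let $\sigma$ be a countable-to-one selector of $\mathcal B\subset\mathcal A$. Choose $w_a\in(0,1/2]$ for $a\in\mathcal B$ so that $\sum_{\sigma(a)=v}w_a\le1$ for every $v$, and put $w_a=0$ for $a\notin\mathcal B$. Then $\lambda_w\in C(0)^+$, and $\lambda_w(k)>0$ for every $k\in K_0$ such that $k_a=0$ for all $a\notin\mathcal B$.*

*Proof.* For $x\in S$,
$$\lambda_w(f(x))\ge\sum_vx_v\Big(1-\sum_{\sigma(a)=v}w_a\Big)\ge0.$$
For $y\in Q$,
$$\lambda_w(y)\ge\sum_a(1-w_a)y_a^-+\sum_aw_ay_a^+\ge0.$$
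Since $E\subset Q$, we get $\lambda_w\in C(0)^+$. Let $k$ be as in the statement. If some $k_a$ is nonzero, the second estimate gives $\lambda_w(k)>0$. Otherwise $\lambda_w(k)=k_0>0$. ∎

**Theorem 4.2.** *Under (4.2), we have $0\in\operatorname{Be}(f,S;E)$, and the following statements are equivalent:*

*(i) $\operatorname{He}(f,S;E)\ne\emptyset$.*

*(ii) $0\in\operatorname{Sc}(f,S;E)$.*

*(iii) $\mathcal A$ has a countable-to-one selector.*

*Proof.* Each $k\in K_0$ has countable support, and every selector of a countable family is countable-to-one. Lemma 4.1 thus gives a continuous functional in $C(0)^+$ that is positive at $k$. So $-k$ is not in the norm closure of $C(0)$, and $0\in\operatorname{Be}(f,S;E)$.

Lemma 4.1 also gives (iii)⇒(ii), and (ii)⇒(i) is clear.

(i)⇒(iii). Let $x_0\in\operatorname{He}(f,S;E)$, with dilating cone $K'$, and fix $e\in E$. The cone generated by $f(S)+K+e-f(x_0)$ is convex and contained in $C(x_0)$. By Lemma 2.1 with $U=\operatorname{cor}K'$, some $\lambda\in K^{+s}$ is nonnegative on it. Hence $\lambda\circ f$ is bounded below on $S$. By homogeneity, it is nonnegative.

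Normalize so that $\lambda(1,0)=1$, and let $w_a>0$ be the value of $\lambda$ at the unit vector of index $a$. Taking for $x$ the indicator function of a finite set $W\subset V$, we obtain
$$\sum_{a\subset W}w_a\le|W|.\tag{4.3}$$

Let $\mathcal A_n=\{a:w_a\ge1/n\}$. By (4.3), every finite $\mathcal B\subset\mathcal A_n$ satisfies $|\mathcal B|\le n\,|\bigcup\mathcal B|$. M. Hall's theorem [11] states that a family of finite sets has distinct representatives if any $m$ of its members have at least $m$ points in their union. We apply it to the sets $a\times\{1,\dots,n\}$, $a\in\mathcal A_n$. It yields a selector $\sigma_n$ of $\mathcal A_n$ whose fibres have at most $n$ elements.

Put $\sigma(a)=\sigma_n(a)$, where $n$ is the least integer with $a\in\mathcal A_n$. Then $\sigma$ is a countable-to-one selector of $\mathcal A$. ∎

Let $[I]^n$ denote the family of $n$-element subsets of a set $I$. The next lemma is a form of the Sierpiński–Kuratowski theorem [17]. We include the short proof.

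**Lemma 4.3.** *Let $n\ge0$. There is a countable-to-one map $\sigma:[I]^{n+1}\to[I]^n$ with $\sigma(b)\subset b$ for all $b$ if and only if $|I|\le\aleph_n$.*

*Proof.* The case $n=0$ is obvious. Let $n\ge1$ and argue by induction.

Suppose that $|I|\le\aleph_n$. Well-order $I$ so that the set $I_i$ of predecessors of each $i$ has cardinality at most $\aleph_{n-1}$. Take suitable maps $\sigma_i:[I_i]^n\to[I_i]^{n-1}$, and put
$$\sigma(b)=\sigma_i(b\setminus\{i\})\cup\{i\},\qquad i=\max b.$$
Since $\sigma(b)$ determines $i$, the map $\sigma$ is countable-to-one.

Conversely, suppose that $\sigma$ exists and $|I|>\aleph_n$. Choose $J\subset I$ of cardinality $\aleph_n$. At most $\aleph_n$ sets $b$ satisfy $\sigma(b)\subset J$, so some $i\in I\setminus J$ lies in none of them. Then $i\in\sigma(b\cup\{i\})$ for every $b\in[J]^n$. The map $b\mapsto\sigma(b\cup\{i\})\setminus\{i\}$ contradicts the induction hypothesis for $J$. ∎

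For $n\ge1$, let $P_n(I)$ be problem (4.1) with
$$V=[I]^n,\qquad\mathcal A=\{[b]^n:b\in[I]^{n+1}\}.$$

**Theorem 4.4.** *Consider $P_n(I)$ under (4.2). The point $0$ is Benson $E$-proper, and it is scalarizable on every subspace of dimension at most $\aleph_n$. Moreover,*
$$\operatorname{He}(f,S;E)\ne\emptyset\iff0\in\operatorname{Sc}(f,S;E)\iff|I|\le\aleph_n.$$
*In particular, $P_n([0,1])$ has a Henig $E$-proper solution if and only if $\mathfrak c\le\aleph_n$.*

*Proof.* The supports of the vectors in a subspace of dimension at most $\aleph_n$ involve at most $\aleph_n$ points of $I$. So Lemmas 4.3 and 4.1 give scalarization on that subspace. The other claims follow from Theorem 4.2 and Lemma 4.3. ∎

For $n=1$ and exact solutions, we can describe all the solution sets. The objective of $P_1([0,1])$ is
$$f(x)=\Big(\sum_{s\in[0,1]}x_s,\ \big(-\min\{x_s,x_t\}\big)_{\{s,t\}\in[[0,1]]^2}\Big).$$
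Let $S^*$ be the set of those $x\in S$ that attain their maximum at two or more points.

**Theorem 4.5.** *For $P_1([0,1])$ with $K=Y_+$ and $E=K_0$, we have*
$$\operatorname{Op}(f,S)=\operatorname{Be}(f,S;K_0)=S^*$$
*and*
$$\operatorname{He}(f,S;K_0)=\operatorname{Sc}(f,S;K_0)=\begin{cases}S^*&\text{if CH holds},\\ \emptyset&\text{if CH fails}.\end{cases}$$
*The same is true if Definition 2.2 is read with the norm closure, the norm interior and continuous functionals.*

*Proof.* Suppose that $x$ attains its maximum at a single point. Lowering that value to the second largest one reduces the first criterion and leaves the others unchanged. Hence $\operatorname{Be}\subset\operatorname{Op}\subset S^*$. If CH fails, then $\operatorname{He}=\emptyset$ by Theorem 4.4.

Now let $x\in S^*$. The case $x=0$ is covered by Lemmas 4.1 and 4.3. Otherwise, list the support of $x$ as $T=\{v_1,\dots,v_m\}$, with
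$$x_{v_1}=x_{v_2}\ge\dots\ge x_{v_m}>0.$$
Put
$$w_{\{v_1,v_2\}}=2,\qquad w_{\{v_i,v_j\}}=\frac1{j-1}\quad(i<j,\ j\ge3).$$
For every $z\in S$,
$$\sum_{a\subset T}w_a\min_{v\in a}z_v\le\sum_{v\in T}z_v,\tag{4.4}$$
and equality holds for $z=x$.

Let $\mathcal B$ be a family of pairs not contained in $T$, and suppose that it has a countable-to-one selector with values outside $T$. Define $w_a$ for the pairs not contained in $T$ as in Lemma 4.1. The first estimate in the proof of that lemma, together with (4.4), gives
$$\lambda_w(f(z))\ge0=\lambda_w(f(x)),\qquad\forall z\in S.$$
So $\lambda_w\in C(x)^+$. This functional is continuous, and it is positive at each $k\in K_0$ such that $k_a=0$ for all $a\notin\mathcal B\cup[T]^2$.

Every countable family of pairs not contained in $T$ is an admissible $\mathcal B$. Thus the norm closure of $C(x)$ misses $-K_0$, and $x$ is Benson proper in both senses.

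Under CH, we can take for $\mathcal B$ all the pairs not contained in $T$. Indeed, use Lemma 4.3 on $[0,1]\setminus T$, and send each pair with one point in $T$ to its other point. Then $\lambda_w\in K^{+s}$, so $x$ is scalarizable and Henig proper in both senses.

Finally, each topological notion implies its algebraic counterpart, which gives the remaining inclusions. ∎

**Remark 4.6.** (a) CH and each statement $\mathfrak c\le\aleph_n$, $n\ge1$, are independent of ZFC (see [14]). Consider any condition whose truth at the point $0$ of $P_1([0,1])$ can be settled in ZFC. No such condition can be proved in ZFC to characterize Henig properness for convex problems. By Theorems 3.1 and 4.4, this applies in particular to the Benson condition with any iterate of the vector closure.

(b) Take $K=Q$ and $E$ convex. Then all the assumptions of [10, Theorem 5.4] hold except the solidness of $K^+$. In addition, $K$ is solid and has a strictly positive functional. Enlarging the error, for instance by taking $E=q+K$ with $q\in K_0$ large, does not remove the independence.

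(c) For $n=1$, the equivalence between the existence of positive weights satisfying (4.3) and $|I|\le\aleph_1$ is a fractional version of a theorem of Erdős and Kakutani [7]: the complete graph on $I$ is a countable union of forests exactly when $|I|\le\aleph_1$.

The same phenomenon occurs for Lagrange multipliers, with four real variables and polynomial data.

**Example 4.7.** Let $Z$ be the space of all real double sequences, and put $m(s,t)=(s^it^j)_{i,j\ge0}\in Z$. For $x=(s,s',t,t')\in\mathbb R^4$, define
$$q(x)=(s-s')^2(t-t')^2,\qquad\rho(x)=(s-s')^2+(t-t')^2,$$
$$g(x)=q(x)\rho(x)\big(m(s,t)+m(s,t')+m(s',t)+m(s',t')\big).$$
Consider the minimization of $-q(x)$ subject to $g(x)=0$. The constraint forces $q(x)=0$, so the optimal value is $0$. We claim that *a multiplier $\mu\in Z'$ with $-q+\mu\circ g\ge0$ on $\mathbb R^4$ exists if and only if CH holds.*

The vectors $m(s,t)$ are linearly independent, so $u=\mu\circ m$ can be any function on $\mathbb R^2$. (In particular, $Z'$ is larger than the space of finitely supported sequences, contrary to [10, Example 5.16(ii)]. Part (i) of that example is unaffected.) A multiplier therefore exists exactly when some $u:\mathbb R^2\to\mathbb R$ satisfies
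$$u(s,t)+u(s,t')+u(s',t)+u(s',t')\ge1/\rho(x)\qquad(s\ne s',\ t\ne t').\tag{4.5}$$

Assume CH, and take a well-ordering $\preceq$ of $\mathbb R$ of type $\omega_1$. For each $r$, list $\{t:t\preceq r\}$ without repetitions as $r_1,r_2,\dots$ Put
$$h(r,r_j)=\sum_{i<j}(r_j-r_i)^{-2},$$
and $h(r,t)=0$ for $t\succ r$. Then $h(r,t)+h(r,t')\ge(t-t')^{-2}$ for distinct $t,t'\preceq r$. Taking for $r$ the $\preceq$-largest of $s,s',t,t'$, we see that $u(s,t)=h(s,t)+h(t,s)$ satisfies (4.5).

Assume that CH fails, and let $u$ be arbitrary. Fix $B\subset\mathbb R$ of cardinality $\aleph_1$. For each $s$ there is $n\in\mathbb N$ such that $u(s,t)\le n$ for uncountably many $t\in B$. Two of them, $t\ne t'$, satisfy $(t-t')^2<1/(8n)$. There are only $\aleph_1$ triples $(n,t,t')$, so uncountably many $s$ share the same triple. Two of these, $s\ne s'$, satisfy $(s-s')^2<1/(8n)$. The left side of (4.5) is then at most $4n<1/\rho(x)$, so (4.5) fails.

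## 5 Subspace tests and compact cardinals

Let $\theta$ be an uncountable cardinal. We say that the *$\theta$-test is valid* for Henig properness in a class of problems if every point that is Henig proper on all subspaces of dimension less than $\theta$ belongs to $\operatorname{He}(f,S;E)$. The $\theta$-test for scalarization is defined in the same way.

By Theorem 3.1, the iterated vector closure performs the $\aleph_1$-test on convex problems. Theorem 4.4 with $|I|=\aleph_{n+1}$ shows that no $\aleph_{n+1}$-test is valid in general. We now determine which tests are valid.

A topological space is *finally $\theta$-compact* if every open cover has a subcover of cardinality less than $\theta$. Equivalently, a family of closed sets has a common point whenever each subfamily of cardinality less than $\theta$ has one. The space $\mathbb N^\delta$ carries the product of the discrete topologies.

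**Lemma 5.1.** *Let $A\subset Y$, and let $L$ be a subspace of dimension less than $\theta$. There is a set $A_L\subset A\cap L$ of cardinality less than $\theta$ such that every $\lambda\in L'$ that is nonnegative on $A_L$ is nonnegative on $A\cap L$.*

*Proof.* Fix a basis of $L$. For each subspace $F$ spanned by finitely many basis vectors, take a countable dense subset of $A\cap F$. Let $A_L$ be the union of these sets. ∎

**Theorem 5.2.** *Let $Y$ have dimension $\delta\ge\mathfrak c$, and let $\theta$ be uncountable. The following statements are equivalent:*

*(i) The $\theta$-test for Henig properness is valid for all problems in $Y$, with arbitrary $K$ and $E$.*

*(ii) The $\theta$-test for scalarization is valid for all problems in $Y$, with arbitrary $K$ and $E$.*

*(iii) Let $K$ be a ray, $E=K_0$, $S\subset Y$ a convex cone containing $K$, and $f$ the identity. If $0$ is scalarizable on all subspaces of dimension less than $\theta$, then $S^+\ne\{0\}$.*

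*(iv) $\mathbb N^\delta$ is finally $\theta$-compact.*

*Statement (iv) implies (i) and (ii) for every infinite $\delta$.*

*Proof.* In the setting of (iii), the cone $C(0)=(S+K_0)\cup\{0\}$ is convex and $C(0)^+=S^+$. So Lemma 2.4 gives (i)⇒(iii) and (ii)⇒(iii).

(iv)⇒(i) and (ii). We prove both implications together. Let $x_0$ pass the corresponding test, and write $C=C(x_0)$. Fix a basis of $Y$ and any norm on $Y$. Let $\Phi$ be the family of finite subsets of the basis, so that $|\Phi|=\delta$. For $t\in\Phi$, put $F_t=\operatorname{span}t$ and
$$G_t=C\cap F_t\ \text{ in case (i)},\qquad G_t=\operatorname{co}(C\cap F_t)\ \text{ in case (ii)}.$$
The cone $K\cap F_t$ is closed, so the set
$$M_t=\operatorname{co}\{k\in K\cap F_t:\|k\|=1\}$$
is compact, possibly empty. Let $B_t$ be the closed unit ball of $F_t$. For $p\in\mathbb N^\Phi$, define
$$W_t(p)=\operatorname{co}\bigcup_{s\subset t}\big(M_s+p_s^{-1}B_s\big),\qquad Z_t=\{p\in\mathbb N^\Phi:\ W_t(p)\cap(-G_t)=\emptyset\}.$$
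Membership in $Z_t$ depends on finitely many coordinates of $p$. Hence $Z_t$ is closed.

Let $\Psi\subset\Phi$ have cardinality less than $\theta$. The subspace $L$ spanned by $\bigcup\Psi$ has dimension less than $\theta$. The test provides a convex set $U\subset L$, algebraically open in $L$, that contains $K_0\cap L$ and misses $-G_t$ for all $t\in\Psi$. In case (ii), $U$ is the open half-space where the scalarizing functional is positive.

If $F_s\subset L$, then $U\cap F_s$ is open in $F_s$ and contains the compact set $M_s$. So we can choose $p_s$ with $M_s+p_s^{-1}B_s\subset U$. With the other coordinates arbitrary, we have $W_t(p)\subset U$ for all $t\in\Psi$. Thus $p\in\bigcap_{t\in\Psi}Z_t$.

By (iv), some $p$ belongs to all the sets $Z_t$. The sets $W_t(p)$ and $G_t$ increase with $t$. Therefore $W=\bigcup_tW_t(p)$ is convex and misses $-G$, where $G=C$ in case (i) and $G=\operatorname{co}C$ in case (ii).

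Every $k\in K$ of norm one lies in $\operatorname{cor}W$, because $k$ and any given direction belong to a common $F_t$. Hence $\bigcup_{r>0}r\operatorname{cor}W$ is convex and algebraically open, contains $K_0$, and misses $-G$. We conclude by Lemma 2.4(i) in case (i), and by Lemma 2.1 in case (ii).

(iii)⇒(iv). Suppose that $\Omega=\mathbb N^\delta$ has an open cover $\mathcal O$ with no subcover of cardinality less than $\theta$. After refining it, we may assume that each member of $\mathcal O$ depends on finitely many coordinates.

The real functions on $\Omega$ that depend on finitely many coordinates form a linear space of cardinality $\delta\cdot\mathfrak c=\delta$. This space contains the $\delta$ linearly independent coordinate functions, so we can identify it with $Y$. Let $K=\mathbb R_+\mathbf 1$, where $\mathbf 1$ is the constant function, and let
$$S=\{y\in Y:\ y\ge0\text{ outside the union of some finite subfamily of }\mathcal O\}.$$
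This is a convex cone containing all the nonnegative functions in $Y$.

Let $\dim L<\theta$, and take $S_L$ as in Lemma 5.1. All the members of $S_L$ are nonnegative outside the union of fewer than $\theta$ members of $\mathcal O$. Choose a point outside that union. Evaluation at this point is nonnegative on $S\cap L$ and positive on $K_0$. So $0$ is scalarizable on $L$.

It remains to prove that $S^+=\{0\}$. Let $\lambda\in S^+$. For $i<\delta$ and $m\in\mathbb N$, let $\chi_{i,m}$ be the indicator function of $\{p\in\Omega:p_i>m\}$.

For each $i$ there is $m_i$ with $\lambda(\chi_{i,m_i})=0$. Otherwise the pointwise finite sum
$$y=\sum_m\frac{\chi_{i,m}}{\lambda(\chi_{i,m})}$$
would belong to $Y$ and dominate its partial sums, so that $\lambda(y)\ge N$ for every $N$.

The compact set $\prod_i\{1,\dots,m_i\}$ is covered by finitely many members of $\mathcal O$. Their union $O$ depends on a finite set $t$ of coordinates. Hence each $p\notin O$ has $p_i>m_i$ for some $i\in t$. This means that
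$$\sum_{i\in t}\chi_{i,m_i}-\mathbf 1\in S,$$
and so $\lambda(\mathbf 1)=0$.

Finally, for $y\in Y$ and $\varepsilon>0$, the functions $\varepsilon y^2+\varepsilon^{-1}\mathbf 1\pm y$ are nonnegative. Therefore $|\lambda(y)|\le\varepsilon\lambda(y^2)$, and $\lambda=0$. ∎

The argument that produces the integers $m_i$ is the one in [10, Example 5.16(i)]; see also [12]. In the counterexample just constructed, $0$ is Benson proper by Theorem 3.1, and $K^+$ is solid. Of the assumptions of [10, Theorem 5.4], only the relative solidness of the image cone is missing.

Let $\mathcal P_\theta(J)$ be the family of subsets of $J$ of cardinality less than $\theta$. For $j\in J$, put
$$\hat\jmath=\{a\in\mathcal P_\theta(J):j\in a\}.$$
The cardinal $\theta$ is *$\omega_1$-strongly compact* if, for every set $J$, some countably complete ultrafilter on $\mathcal P_\theta(J)$ contains all the sets $\hat\jmath$. This is one of the equivalent definitions in [3]; see also [23, Fact 2.2]. Every strongly compact cardinal has this property, and the property implies that there is a measurable cardinal not above $\theta$.

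**Corollary 5.3.** *For each of the two tests, the following statements hold.*

*(i) The $\theta$-test is valid for all problems in all real linear spaces if and only if $\theta$ is $\omega_1$-strongly compact. In particular, if there is no measurable cardinal, then no $\theta$-test is valid for all problems.*

*(ii) If $\delta\ge\mathfrak c$ and there is no weakly inaccessible cardinal $\le\delta$, then the $\delta$-test fails for some problem in each space of dimension $\delta$.*

*(iii) If $\delta$ is weakly compact, then the $\delta$-test is valid in spaces of dimension $\delta$.*

*Proof.* (i) By Theorem 5.2, it suffices to know that $\theta$ is $\omega_1$-strongly compact exactly when all powers of $\mathbb N$ are finally $\theta$-compact. This fact is known (compare [3, 18]), and we recall the argument.

Assume that $\theta$ is $\omega_1$-strongly compact. Let $Z_j$, $j\in J$, be closed subsets of $\mathbb N^\delta$ such that, for each $a\in\mathcal P_\theta(J)$, there is a point $p^a\in\bigcap_{j\in a}Z_j$. Each coordinate of $p^a$ is constant on a member of the ultrafilter. These constants define a point in the closure of every $Z_j$.

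Conversely, let $J\ne\emptyset$ and let $H$ be the set of all maps $\mathcal P_\theta(J)\to\mathbb N$. Send $a$ to $(h(a))_{h\in H}\in\mathbb N^H$, and let $Z_j$ be the closure of the image of $\hat\jmath$. Any fewer than $\theta$ of these sets have a common point, so some $p$ belongs to all of them. The sets $\{a:h(a)=p_h\}$, $h\in H$, generate a filter whose members meet every $\hat\jmath$. Every $h\in H$ is constant on a member of this filter. It is therefore a countably complete ultrafilter, and it contains every $\hat\jmath$.

(ii) Mycielski [20] proved that $\mathbb N^\delta$ is not finally $\delta$-compact if $\delta$ is infinite and smaller than every weakly inaccessible cardinal.

(iii) Keisler and Tarski proved that $\mathbb N^\delta$ is finally $\delta$-compact if $\delta$ is weakly compact (see [18]). ∎

Solid cones and normed spaces lead to a different condition. In a normed space, the *continuous $\theta$-test* is the $\theta$-test for scalarization in which all functionals, on the subspaces and on $Y$, are required to be continuous.

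**Theorem 5.4.** *For an uncountable cardinal $\theta$, the following statements are equivalent:*

*(i) The $\theta$-test for scalarization is valid for all problems with a solid ordering cone.*

*(ii) The continuous $\theta$-test is valid for all problems in normed spaces.*

*(iii) For every set $J$ there is a finitely additive probability $\nu$, defined on all subsets of $\mathcal P_\theta(J)$, such that $\nu(\hat\jmath)=1$ for all $j\in J$ and $\mathcal P_\theta(J)$ is not a countable union of $\nu$-null sets.*

*If (iii) fails, there are counterexamples to (i) and (ii) in a space $\ell^1(H)$, with $f$ the identity, $S$ a closed convex cone, $E=K_0$ and $x_0=0\notin\operatorname{He}(f,S;E)$. For (ii), one can take the natural ordering cone.*

*Proof.* (iii)⇒(i) and (ii). Let $x_0$ pass the test, and apply (iii) with $J=Y$. For each $a\in\mathcal P_\theta(Y)$ we choose a scalarizing functional $\lambda_a$ on a subspace containing $a$, as follows.

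In case (ii), use $\operatorname{span}a$ and normalize so that $\|\lambda_a\|\le1$.

In case (i), fix $u\in\operatorname{cor}K$, use $\operatorname{span}(a\cup\{u\})$, and normalize so that $\lambda_a(u)=1$. For each $y$ there is $r>0$ with $ru\pm y\in K$. Then $|\lambda_a(y)|\le r$ whenever $y\in a$.

In both cases the function $a\mapsto\lambda_a(y)$ is bounded on $\hat y$, so we can define
$$\lambda(y)=\int_{\hat y}\lambda_a(y)\,d\nu(a).$$
Finite intersections of the sets $\hat y$ have measure one, and hence $\lambda$ is linear. It is nonnegative on $C(x_0)$, and $\|\lambda\|\le1$ in case (ii).

Let $k\in K_0$. Then $\lambda_a(k)>0$ for all $a\in\hat k$. If $\lambda(k)=0$, all the sets $\{a\in\hat k:\lambda_a(k)\ge1/n\}$ are null. Together with the complement of $\hat k$, they cover $\mathcal P_\theta(Y)$, which contradicts (iii). Thus $\lambda\in K^{+s}$.

(i) or (ii)⇒(iii). Fix $J$ and write $D=\mathcal P_\theta(J)$. Let $H$ be the set of all functions $D\to(0,1]$, let $Y=\ell^1(H)$, and define the bounded operator
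$$T:Y\to\ell^\infty(D),\qquad Ty=\sum_hy_h\,h.$$
It is onto, because every bounded function is a linear combination of $\mathbf 1$ and one member of $H$.

In case (ii), let $K$ be the natural cone. In case (i), take the larger cone
$$K=\Big\{y:\ y_{\mathbf 1}\ge2\sum_{h\ne\mathbf 1}y_h^-\Big\},$$
which is closed, convex, pointed and solid. In both cases, for $y\in K_0$ and $a\in D$,
$$(Ty)(a)\ge\tfrac12y_{\mathbf 1}+\sum_{h\ne\mathbf 1}y_h^+h(a)>0.$$

Let $S$ consist of those $y$ for which there is a countable set $t(y)\subset J$ such that $(Ty)(a)\ge0$ whenever $a\supset t(y)$. This is a closed convex cone containing $K$. Take $f$ to be the identity and $E=K_0$.

Let $\dim L<\theta$, and take $S_L$ as in Lemma 5.1. The set $a=\bigcup_{y\in S_L}t(y)$ belongs to $D$. The continuous functional $y\mapsto(Ty)(a)$ is then nonnegative on $S\cap L$ and positive on $K_0$. So $0$ passes the test.

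We finish by showing that $0\in\operatorname{He}(f,S;K_0)$ yields the measure required for $J$. By Lemma 2.4 there is $\lambda\in K^{+s}\cap S^+$. Since $\ker T\subset S$, we can write $\lambda=\varphi\circ T$, where $\varphi$ is linear. The functional $\varphi$ is nonnegative on $T(S)$, which contains all nonnegative bounded functions. Moreover, $\varphi(h)>0$ for every $h\in H$.

Normalize so that $\varphi(\mathbf 1)=1$, and put $\nu(A)=\varphi(\mathbf 1_A)$. This is a finitely additive probability. Since $\mathbf 1_{\hat\jmath}-\mathbf 1\in T(S)$, we have $\nu(\hat\jmath)=1$.

Suppose that $D$ is the union of null sets $N_1,N_2,\dots$ Put $h(a)=1/n$, where $n$ is the least integer with $a\in N_n$. Then $h\in H$ and
$$h\le\frac1n\mathbf 1+\sum_{i<n}\mathbf 1_{N_i}\qquad\forall n.$$
Hence $\varphi(h)\le0$, a contradiction. ∎

The normal measure axiom provides, for every set $J$, a countably additive probability on all subsets of $\mathcal P_{\mathfrak c}(J)$ that gives measure one to each $\hat\jmath$. It is consistent relative to a supercompact cardinal (see [8, §§545 and 555]).

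**Corollary 5.5.** *(i) Under the normal measure axiom, the statements of Theorem 5.4 hold with $\theta=\mathfrak c$.*

*(ii) If they hold for $\theta$, then there is a weakly inaccessible cardinal $\le\theta$.*

*Proof.* Part (i) is immediate.

For (ii), take $\nu$ as in Theorem 5.4(iii) with $J=\theta^+$. Let $\mathcal I$ be the family of sets $A\subset\theta^+$ such that $\{a:\sup a\in A\}$ is a countable union of null sets. This is a proper $\sigma$-ideal. It contains the singletons, since $\sup a=\alpha$ implies $\alpha+1\notin a$. Disjoint sets outside $\mathcal I$ have disjoint preimages of positive measure, so $\mathcal I$ is $\sigma$-saturated.

By Ulam's theorem (see [14, Chapter 10]), a cardinal carrying such an ideal is at least as large as some weakly inaccessible cardinal. Since $\theta^+$ is a successor, that cardinal is at most $\theta$. ∎

**Remark 5.6.** The $\mathfrak c$-test is never valid for all problems, by Corollary 5.3(i), because measurable cardinals exceed $\mathfrak c$. So the condition of Theorem 5.4 is consistently weaker than $\omega_1$-strong compactness, relative to a supercompact cardinal. On the other hand, if there is no weakly inaccessible cardinal, then every $\theta$-test fails even for the identity on closed convex cones in spaces $\ell^1(H)$ with their natural order.

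## 6 Conclusions

For convex problems, the vector closure and its iterates detect exactly the obstructions to linear scalarization that occur in finite and countable dimension. Beyond that, Henig properness depends on the axioms of set theory. For one explicit convex problem it holds at every efficient point or at none, according to whether CH holds.

A test on subspaces of bounded uncountable dimension is valid for all problems exactly when the bound is an $\omega_1$-strongly compact cardinal. For scalarization with solid cones or continuous functionals, the exact condition is the existence of the measures in Theorem 5.4. Thus, within ZFC, the solidness, compactness or countability assumptions of the known scalarization theorems cannot be replaced by any such test.

We have not determined the exact condition for the Henig test on nonconvex problems with solid cones. Our results place it between the condition of Theorem 5.4 and $\omega_1$-strong compactness.
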